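# How Much Doubt Does Pre-Opacity Leave? On Uniform Pre-Opacity in Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-event system is pre-opaque if an eavesdropper can never be certain, $K$ or more steps in advance, that a secret state will be visited. This does not stop the eavesdropper's confidence from tending to one. We ask when a finite system can keep that confidence uniformly below one by randomizing its own choices. The system may use private memory and may randomize every choice, but each finite behavior must remain possible, and the eavesdropper knows the random rule. We call such systems *uniformly pre-opaque* and give necessary and sufficient conditions for the instant and trajectory versions. Deciding uniform instant pre-opacity is coNEXPTIME-complete, and a finite Markov chain of exponential size suffices whenever any random rule does. Deciding uniform trajectory pre-opacity is PSPACE-complete. Finally, for fully observed systems with a known initial state and $K\ge2$, instant pre-opacity is always uniform. There, any error probability below $(K-1)^{K-1}/K^K$ can be forced on the eavesdropper, whatever the size of the system, and this constant is best possible.

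**Index Terms:** Discrete-Event Systems, Opacity, Prediction, Randomization

## I. Introduction

Opacity requires that an observer of a dynamic system always has an innocent explanation for what it sees; see [2] for a survey. Most notions of opacity protect the present or the past. Yang and Yin [1] introduced two that protect the future:

- In *$K$-step instant pre-opacity*, the intruder must be unable to name an instant, at least $K$ steps ahead, at which the state will certainly be secret.
- In *$K$-step trajectory pre-opacity*, the intruder must be unable to guarantee a secret visit at least $K$ steps ahead, even without naming its instant.

The prediction horizon is unbounded, and it is measured in all events, including unobservable ones.

The innocent explanations in these definitions concern things the system has not yet done. They are credible only if the system sometimes does them. Consider a robot patrolling one of two restricted corridors that look alike. The second corridor has an exit and the first has none. The robot is pre-opaque, since at any time it might be about to leave. However, under any random rule, the probability that it leaves later than step $k$ tends to zero, while the probability that it is in the first corridor stays fixed. After a long patrol the intruder is almost sure that the robot will stay inside.

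This raises the question studied here: *when can a pre-opaque system behave so that the intruder's doubt never falls below a fixed positive level?* We call this property *uniform pre-opacity*. It is a property of the automaton alone, since neither probabilities nor a threshold are given. The system may resolve all its choices at random and with unlimited memory, provided it excludes no finite behavior. We obtain three results.

1. Uniform instant pre-opacity has a graph-theoretic characterization. When it holds, a Markov chain with $2^{O(|X|)}|E|$ states achieves it, where $X$ and $E$ are the sets of states and events. Deciding it is coNEXPTIME-complete for every fixed $K$, even for systems known to be instant pre-opaque (Theorems 1 and 3).
2. Uniform trajectory pre-opacity has a simpler characterization and is PSPACE-complete (Theorems 2 and 4).
3. If all events are observable, the initial state is known and $K\ge 2$, then instant pre-opacity is always uniform. The best doubt that can be guaranteed over all such systems has supremum $(K-1)^{K-1}/K^K$, which exceeds $1/(eK)$ (Theorem 5).

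Earlier synthesis results for prediction are possibilistic. They cover systems without unobservable events [3] and bounded horizons [4]. A stochastic evaluation of pre-opacity is suggested in [1], but bounding an observer's confidence for *given* probabilities is generally out of reach. Probabilistic current-state opacity is undecidable [5], as is the question whether the acceptance probabilities of a probabilistic automaton are bounded away from one [6]. Work on Markov decision processes treats other objectives, such as the probability of disclosure [7], [8] and conditional entropy over a finite horizon [9].

The closest positive result we know is due to Doyen and van den Bogaard [10]. They decide whether a Markov decision process can keep the probability of a target set bounded away from zero at every step, and show the problem coNP-complete. It involves a single sequence of distributions, as for an intruder that observes nothing. Here one bound must hold after each of infinitely many observations and at every later instant. Paul et al. [11] study a related question for memoryless random resolution of nondeterministic automata, and leave it open in general. To our knowledge, uniform pre-opacity has not been considered before.

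Section II fixes the model, and Section III defines uniform pre-opacity. Section IV gives the characterizations and their complexity. Section V determines the optimal constant when the state is known, and Section VI concludes.

## II. Preliminaries

### A. System Model

A system is a finite automaton $G=(X,E,f,X_0)$ with a partial deterministic transition function $f$ and a nonempty set $X_0$ of initial states. As in [1], $G$ is *live*: some event is defined at every state. A *run* is a sequence $x_0e_1x_1e_2\cdots$ with $x_0\in X_0$ and $x_i=f(x_{i-1},e_i)$. Runs are infinite unless called finite.

The events are partitioned into observable events $E_o$ and unobservable events $E_{uo}$. The *observation* of a run is its sequence of observable events. An observation $\alpha\in E_o^*$ always means that of some finite run. For a run we write:

- $\tau_k$ for the position of the $k$th observable event $\sigma_k$, with $\tau_0=0$ and $\tau_k=\infty$ if there is none;
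- $\alpha_k=\sigma_1\cdots\sigma_k$ and $z_k=x_{\tau_k}$, when $\tau_k<\infty$.

*Round $k$* consists of the positions $i$ with $\tau_k\le i<\tau_{k+1}$. The set of runs whose observation begins with $\alpha$ is denoted by $[\alpha]$.

Write $x\Rightarrow_\sigma x'$ if $\sigma\in E_o$ and $f(x,u\sigma)=x'$ for some $u\in E_{uo}^*$. Put
$$f_{obs}(q,\sigma)=\{x':x\Rightarrow_\sigma x'\text{ for some }x\in q\}.$$
The *estimates* are $\hat{\mathcal E}(\epsilon)=X_0$ and $\hat{\mathcal E}(\alpha\sigma)=f_{obs}(\hat{\mathcal E}(\alpha),\sigma)$. Finally, $D$ is the set of states from which an infinite sequence of unobservable events is possible.

### B. Intruder Model and Pre-Opacity

Let $X_S\subseteq X$ be the set of secret states and let $K\ge0$. The intruder knows $G$ and makes its prediction just after an observable event, or at the start.

**Definition 1** ([1], restated for runs). $G$ is *$K$-step instant pre-opaque* if, for every observation $\alpha$ and every $n\ge K$, some run in $[\alpha]$ has $x_{\tau_{|\alpha|}+n}\notin X_S$. It is *$K$-step trajectory pre-opaque* if, for all such $\alpha$ and $n$, some run in $[\alpha]$ has $x_{\tau_{|\alpha|}+i}\notin X_S$ for all $K\le i\le n$.

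## III. Notions of Uniform Pre-Opacity

### A. Definitions of Uniform Instant/Trajectory Pre-Opacity

A *randomization* of $G$ is a probability measure $\Pr$ on runs under which every finite run is a prefix with positive probability. It is *finite-state* if it is generated by a finite Markov chain whose vertices and edges are labeled by states and transitions of $G$. The intruder knows the randomization, but sees neither the random draws nor the memory. Its *doubts* are
$$d^{ins}(\alpha,n)=\Pr\big(x_{\tau_{|\alpha|}+n}\notin X_S\mid[\alpha]\big),$$
$$d^{tr}(\alpha,n)=\Pr\big(x_{\tau_{|\alpha|}+i}\notin X_S\text{ for all }K\le i\le n\mid[\alpha]\big).$$
For any randomization, Definition 1 says exactly that these numbers are positive for all $\alpha$ and all $n\ge K$.

**Definition 2.** $G$ is *uniformly $K$-step instant pre-opaque* if there are a randomization and an $\varepsilon>0$ such that $d^{ins}(\alpha,n)\ge\varepsilon$ for all observations $\alpha$ and all $n\ge K$. *Uniform $K$-step trajectory pre-opacity* is defined in the same way with $d^{tr}$.

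**Remark 1.** It makes no difference if a distribution with full support is prescribed on $X_0$. Reweighting the initial state multiplies the measure by a density bounded above and away from zero. This changes all doubts by at most a constant factor.

### B. Properties of Uniform Pre-Opacity

Each uniform notion implies the corresponding notion of Definition 1. Since $d^{tr}\le d^{ins}$, uniform trajectory pre-opacity implies uniform instant pre-opacity. The next two examples show that doubt can vanish either as the observation grows or as the horizon grows.

**Example 1.** The robot of the introduction is the system $G_1$ with secret initial states $x,y$ and a non-secret state $z$. There are $a$-loops at $x$ and $y$, a transition $y\xrightarrow{b}z$, and a $b$-loop at $z$. Both events are observable. This system is $1$-step trajectory pre-opaque. Yet for every randomization and every $n$,
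$$d^{ins}(a^k,n)\le\frac{\Pr(\text{a first }b\text{ occurs after step }k)}{\Pr(x_0=x)}\longrightarrow0\qquad(k\to\infty).$$

**Example 2.** Let $G_2$ have no observable events, initial state $0$, self-loops at $0$ and $2$, and transitions $0\to1\to2$. Only state $1$ is non-secret. Then $G_2$ is $1$-step instant pre-opaque. However, $\sum_n d^{ins}(\epsilon,n)\le1$ for every randomization, because a run visits state $1$ at most once.

Memory cannot be dispensed with.

**Example 3.** Let $G_3$ have two initial states: a secret state $x$ with an $a$-loop, and a non-secret state $y$ with an $a$-loop and a $b$-loop. Both events are observable. With fixed positive transition probabilities, $d^{ins}(a^k,n)\to0$. Now choose one of three plans with equal probability: repeat $a$ at $x$, repeat $a$ at $y$, or toss a fair coin forever at $y$. All doubts are then at least $1/2$.

## IV. Verification of Uniform Pre-Opacity

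### A. Necessary and Sufficient Condition for Uniform Instant Pre-Opacity

In the long run, an explanation keeps its weight only if the system can use it again and again. We first describe such explanations by a finite graph.

A *node* is a pair $(q,x)$ with $x\in q\subseteq X$. A *link* is a triple
$$\ell=\big((q,x),\sigma,(q',x')\big)$$
consisting of two nodes and an event with $x\Rightarrow_\sigma x'$. We call $(q,\sigma,q')$ its *move*. For a set $\Lambda$ of links, the *modes* of $\Lambda$ are the sets $q,q'$ appearing in its moves.

The *step graph* $S(\Lambda)$ expands links into single events. Its vertices are the nodes of all modes of $\Lambda$, together with the pairs $(\ell,y)$ such that $\ell\in\Lambda$ is as above, $y=f(x,u)$ for some nonempty $u\in E_{uo}^*$, and $y\Rightarrow_\sigma x'$. The *state* of a vertex is its last component, and a vertex is *non-secret* if its state is.

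Let $v$ be the source node of $\ell$ or a vertex $(\ell,y)$, and let $y$ be its state. The edges of $\ell$ leaving $v$ are:

- an $e$-edge to $(\ell,f(y,e))$, for each $e\in E_{uo}$ for which this pair is a vertex;
- a $\sigma$-edge to $(q',x')$, if $f(y,\sigma)=x'$.

Thus traversing $\ell$ means executing any string $u\sigma$, with $u\in E_{uo}^*$, that leads from $x$ to $x'$.

**Definition 3.** A set $\Lambda$ of links is a *core* if the following hold.

- **(C1)** For every move $(q,\sigma,q')$ of $\Lambda$ and every $x'\in q'$, some link of $\Lambda$ with this move ends at $(q',x')$.
- **(C2)** Every link of $\Lambda$ lies on a cycle of links of $\Lambda$.
- **(C3)** For every mode $q$ of $\Lambda$ and every $n\ge K$, there is a path of length $n$ in $S(\Lambda)$ from a node of $q$ to a non-secret vertex.

The empty set is a core, and unions of cores are cores. Hence there is a largest core $\Lambda^*$.

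Next we connect a set $\Lambda$ of links to the estimates. Take a separate copy of each estimate and call it an *open mode*. Its nodes are *open nodes*. Add to $\Lambda$ all links $((o,x),\sigma,(m,x'))$ in which $o$ is an open mode and $m$ is either the open mode $f_{obs}(o,\sigma)$ or a mode of $\Lambda$ contained in $f_{obs}(o,\sigma)$. Form the step graph of the enlarged set, including all open nodes as vertices.

Finally, add a *silent part*. It has a vertex $(\bot,y)$ for each $y\in D$. For each state $y$ on an unobservable cycle, it also has a separate copy of one simple unobservable cycle $c_y$ through $y$. Whenever $e\in E_{uo}$ and $y'=f(y,e)\in D$, draw $e$-edges from every open node $(o,y)$ and from $(\bot,y)$ to $(\bot,y')$, and also to the copy of $y'$ in $c_{y'}$ if that cycle exists.

Call the resulting graph $H(\Lambda)$. Its *settled* vertices are those of $S(\Lambda)$ and those of the cycles $c_y$. Put $H=H(\Lambda^*)$, and call the modes of $\Lambda^*$ *core modes*. The graph $H$ has $2^{O(|X|)}|E|$ vertices. Let $L$ be the factorial of its number of vertices.

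**Lemma 1.** The graph $H$ has the following properties.

(a) Every edge leaving a settled vertex leads to a settled vertex and lies on a cycle. Every settled vertex lies on a closed walk of length $L$.

(b) Every string defined at $x$ labels a path from each open node $(o,x)$.

(c) An open node whose state is in $D$ can reach a settled vertex.

*Proof.* By (C2), every core mode is the target of a move. By (C1) and (C2), each of its nodes lies on a cycle of links. Every edge of a link lies on a path from the source of that link to its target. This gives (a), since the claim is clear on the cycles $c_y$.

For (b), extend the string to an infinite one by liveness. Follow links between open modes through all complete rounds. If a round never ends, follow the vertices $(\bot,y)$. For (c), an infinite unobservable path reaches an unobservable cycle. ∎

**Theorem 1.** $G$ is uniformly $K$-step instant pre-opaque if and only if the following hold.

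- **(I1)** $G$ is $K$-step instant pre-opaque.
- **(I2)** Every open node of $H$ can reach a settled vertex.
- **(I3)** For every open mode $o$ and all sufficiently large $n$, there is a path of length $n$ in $H$ from a node of $o$ to a settled non-secret vertex.

In that case, a finite-state randomization given by a Markov chain on $H$ witnesses the property.

We prove the two directions separately.

#### 1) Sufficiency

The idea is to choose the sequence of modes forward in time and the states backward in time, as in backward sampling for hidden Markov models. The distribution of the state, given the modes so far, then depends only on the current mode.

Consider the moves of all links of $H$. Give each open mode that meets $D$ one further move, *stop*. Every mode $m$ has a move, by liveness or by (C2). Let $p_m$ be the reciprocal of the number of moves at $m$.

For a move $\xi=(m,\sigma,m')$ and $x'\in m'$, let $B_\xi(\cdot\mid x')$ be the uniform distribution on the states $x$ for which $((m,x),\sigma,(m',x'))$ is a link of $H$. Such states exist by (C1) if $m$ is a core mode, and by construction otherwise. Let $B_m$ be the uniform distribution on $m\cap D$ if $m$ has a stop move, and zero otherwise.

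**Lemma 2.** If (I2) holds, there are probability distributions $\pi_m$, positive on all of $m$, such that
$$\pi_m(x)=p_m\Big(B_m(x)+\sum_{\xi=(m,\sigma,m')}\ \sum_{x'\in m'}B_\xi(x\mid x')\,\pi_{m'}(x')\Big).\tag{1}$$

*Proof.* We use a standard fact. A finite Markov chain in which every transition lies on a cycle has a positive stationary distribution, and any two stationary distributions are proportional on each communicating class.

Apply it first to the chain on core modes that takes each move at $q$ with probability $p_q$. Let $\theta$ be a positive stationary distribution.

Now define a backward chain on the nodes of core modes. From $(q',x')$, choose a move $\xi=(q,\sigma,q')$ with probability $\theta(q)p_q/\theta(q')$, and then choose $x$ according to $B_\xi(\cdot\mid x')$. Its transitions are the reversed links of $\Lambda^*$. By (C2), it has a positive stationary distribution $\eta$.

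The marginal $\bar\eta(q)=\sum_x\eta(q,x)$ is stationary for the reversed chain on modes, and so is $\theta$. Hence $\bar\eta(q)/\theta(q)=\bar\eta(q')/\theta(q')$ for every move $(q,\sigma,q')$. Put $\pi_q(x)=\eta(q,x)/\bar\eta(q)$. Dividing the stationarity equation for $\eta(q,x)$ by $\bar\eta(q)$ gives (1) on core modes.

With these values fixed, the right side of (1) defines an affine map from the product of the probability simplices on the open modes to itself. Take a fixed point. By (1), $\pi_o(x)>0$ if $x\in D$, or if a link leads from $(o,x)$ to a node of positive weight. By (I2), every open node leads through links to a node of a core mode or to an open node with state in $D$. So all weights are positive. ∎

*Proof of sufficiency in Theorem 1.* Define a Markov chain on $H$ as follows. It starts in the open mode $X_0$ with distribution $\pi_{X_0}$. At a node $(m,x)$, it selects the link with move $\xi$ and target $(m',x')$ with probability
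$$\frac{p_m\,B_\xi(x\mid x')\,\pi_{m'}(x')}{\pi_m(x)},$$
and it selects stop with probability $p_mB_m(x)/\pi_m(x)$. These numbers sum to one by (1).

After selecting a link, the chain chooses uniformly among the available edges of that link until it reaches the target, which happens almost surely. After selecting stop, it chooses uniformly among the available edges into and within the silent part. Every edge of $H$ has positive probability. By Lemma 1(b), this is a randomization.

Let $h$ be a sequence of $k$ moves other than stop, through modes $m_0=X_0,m_1,\dots,m_k$. Since $\sum_xB_\xi(x\mid x')=1$, induction on $k$ gives
$$\Pr(\text{the first $k$ moves are }h,\ z_k=x)=p_{m_0}\cdots p_{m_{k-1}}\,\pi_{m_k}(x).$$
The sequence $h$ determines $\alpha_k$. Let $g_m(n)$ be the probability that the chain, started in mode $m$ with distribution $\pi_m$, is at a non-secret vertex after $n$ steps. Then $d^{ins}(\alpha,n)$ is a convex combination of the numbers $g_m(n)$. It remains to prove $\inf_{n\ge K}g_m(n)>0$ for each of the finitely many modes.

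Every $g_m(n)$ with $n\ge K$ is positive. This follows from (I1) and Lemma 1(b) for open modes, and from (C3) for core modes.

Fix a residue $r$ modulo $L$. By (I3) or (C3), some settled non-secret vertex $v$ is reached from $m$ with positive probability at a time $n_r\equiv r$. By Lemma 1(a), $v$ is recurrent and its period divides $L$. The probability of returning to $v$ after $jL$ steps therefore has a positive limit, so $\liminf_j g_m(n_r+jL)>0$. There are finitely many residues, which finishes the proof. ∎

#### 2) Necessity

Fix any randomization with $d^{ins}(\alpha,n)\ge\varepsilon>0$ for all $\alpha$ and all $n\ge K$. We make no assumption on its memory, and extract a core from its long-run averages.

On $\{\tau_k<\infty\}$, let $\mu_k(x)$ be the conditional probability that $z_k=x$ given the observation $\alpha_k$. Set $\mu_k=0$ elsewhere. Define
$$F_T(\delta)=\frac1T\sum_{k<T}\sum_{x\in X}\Pr(\mu_k(x)\ge\delta)\in[0,|X|].$$
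By a diagonal argument, choose $T_j\to\infty$ so that $F_{T_j}(1/i)$ has a limit $\phi_i$ for every integer $i\ge1$. The $\phi_i$ increase to a limit $\phi$. Choose $\delta_j\to0$ so slowly that $F_{T_j}(\delta_j)\to\phi$. Then, for every $i$,
$$\lim_{j\to\infty}\frac1{T_j}\sum_{k<T_j}\sum_x\Pr\big(\delta_j\le\mu_k(x)<1/i\big)=\phi-\phi_i.\tag{2}$$

Put $q_k=\{x:\mu_k(x)\ge\delta_j\}$, suppressing the dependence on $j$. When $\tau_k<\infty$, the set $q_k$ is determined by $\alpha_k$ and is contained in $\hat{\mathcal E}(\alpha_k)$.

Call a family of events $A_k$, possibly depending on $j$, *negligible* if $T_j^{-1}\sum_{k<T_j}\Pr(A_k)\to0$. Finite unions and fixed shifts of negligible families are negligible. Two families are immediately negligible:

- $\{\tau_k<\infty=\tau_{k+1}\}$, because these events are disjoint;
- $\{\tau_k<\infty,\ z_k\notin q_k\}$, because each has probability at most $|X|\delta_j$.

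On $\{\tau_{k+1}<\infty\}$, put $\ell_k=((q_k,z_k),\sigma_{k+1},(q_{k+1},z_{k+1}))$. Pass to a subsequence so that
$$w(\ell)=\lim_{j\to\infty}\frac1{T_j}\sum_{k<T_j}\Pr(\ell_k=\ell)$$
exists for every link $\ell$. Let $\Lambda=\{\ell:w(\ell)>0\}$. Call round $k$ *regular* if $\tau_{k+1}<\infty$ and $\ell_k\in\Lambda$. There are finitely many links, so
$$\{\tau_k<\infty\text{ and round $k$ is not regular}\}\quad\text{is negligible.}\tag{3}$$

**Lemma 3.** $\Lambda$ is a core.

*Proof.* (C2). Fix a node $v$. By (3), the total weight of links leaving $v$ and the total weight of links entering $v$ both equal the limiting average of $\Pr(\tau_k<\infty,\ (q_k,z_k)=v)$. Thus $w$ is a circulation, and every link of positive weight lies on a cycle of such links.

(C1). Let $(q,\sigma,q')$ be a move of $\Lambda$, and let $x'\in q'$. The family
$$A_k=\{\tau_{k+1}<\infty,\ (q_k,\sigma_{k+1},q_{k+1})=(q,\sigma,q')\}$$
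is not negligible. Each $A_k$ is determined by $\alpha_{k+1}$, and $\mu_{k+1}(x')\ge\delta_j$ on it. Hence
$$\Pr(A_k)\le\Pr\big(\delta_j\le\mu_{k+1}(x')<1/i\big)+i\Pr\big(A_k,\ z_{k+1}=x'\big).$$
Suppose $A_k\cap\{z_{k+1}=x'\}$ were negligible. By (2), the upper limit of the averages of $\Pr(A_k)$ would be at most $\phi-\phi_i$ for every $i$, and hence zero. This is a contradiction. By (3), some run in $A_k\cap\{z_{k+1}=x'\}$ therefore has a regular round $k$, which supplies the required link.

(C3). Let $q$ be a mode of $\Lambda$, and let $n\ge K$. By (C2), $q$ is the source of a move, so $A_k=\{\tau_k<\infty,\ q_k=q\}$ is not negligible. This event is determined by $\alpha_k$, so
$$\Pr(A_k,\ x_{\tau_k+n}\notin X_S)\ge\varepsilon\Pr(A_k).$$
By (3), it is negligible that $\tau_k<\infty$ while one of the rounds $k,\dots,k+n$ is not regular. Hence some run in $A_k$ has $x_{\tau_k+n}\notin X_S$ and has all these rounds regular. Its $n$ steps after $\tau_k$ form the required path. ∎

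*Proof of necessity in Theorem 1.* Condition (I1) is immediate. Fix $\alpha$, and put $k_0=|\alpha|$ and $o=\hat{\mathcal E}(\alpha)$. We will use the following fact.

> $(\ast)$ If a run in $[\alpha]$ has a regular round $k>k_0$, then its part from $\tau_{k_0}$ to $\tau_{k+1}$ labels a path of $H$ from $(o,z_{k_0})$ that is settled throughout round $k$.

Indeed, follow open modes up to $\tau_{k-1}$. Since $q_k\subseteq\hat{\mathcal E}(\alpha_k)$ is a core mode by Lemma 3, a link leads next to its node $(q_k,z_k)$. Then traverse $\ell_k\in\Lambda\subseteq\Lambda^*$.

(I2). Let $x\in o$. The event $C=[\alpha]\cap\{z_{k_0}=x\}$ has positive probability. If some run in $C$ has a finite observation, then $(o,x)$ reaches an open node with state in $D$, and Lemma 1(c) applies. Otherwise $C\subseteq\{\tau_k<\infty\}$ for all $k$. By (3), some run in $C$ has a regular round $k>k_0$, and $(\ast)$ applies.

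(I3). By Lemma 1(a), it suffices to find, for each residue $r$ modulo $L$, one path from a node of $o$ to a settled non-secret vertex with length congruent to $r$. For a run in $[\alpha]$, call the position $\tau_{k_0}+n$ a *hit* if $n\ge K$, $n\equiv r\pmod L$, and the state there is non-secret.

Suppose first that some run has two hits with the same state $y$ in the same round. Then $y$ lies on an unobservable cycle. Follow open modes to the start of that round, continue through the vertices $(\bot,\cdot)$, and enter $c_y$ at the second hit. This is the required path.

Otherwise every round contains at most $|X|$ hits. A hit with $n<T-k_0$ lies in a round $k<T$. Counting hits in expectation gives
$$|X|\sum_{k<T}\Pr\big([\alpha],\text{ round $k$ contains a hit}\big)\ \ge\ \varepsilon\Pr([\alpha])\Big(\frac{T-k_0-K}{L}-1\Big).$$
The family on the left is therefore not negligible. By (3), some run has a hit in a regular round $k>k_0$, and $(\ast)$ gives the required path. ∎

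**Example 4.** In $G_1$, no link from $y$ to $z$ lies on a cycle. By (C3), no subset of $\{x,y\}$ is a core mode, so (I2) fails at $(\{x,y\},x)$. In $G_2$, the settled vertices have states $0$ and $2$, so (I2) holds and (I3) fails.

**Remark 2.** Suppose the instant $n$ ranges only over a finite interval $[K,K']$, as in [4]. The same proof applies after restricting (C3) and (I1) to that interval and dropping (I3). The case $K=K'=0$ concerns the current state just after each observation.

### B. Necessary and Sufficient Condition for Uniform Trajectory Pre-Opacity

Call a pair of states $(x,y)$ *escorted* if there are infinite paths of $G$ from $x$ and from $y$ with the same infinite observation, and the second path never visits $X_S$.

**Theorem 2.** $G$ is uniformly $K$-step trajectory pre-opaque if and only if the following hold.

- **(T1)** $G$ is $K$-step trajectory pre-opaque.
- **(T2)** From every open node, a possibly empty sequence of links between open modes leads to a node $(o',x')$ such that $x'\in D$ or $(x',y)$ is escorted for some $y\in o'$.

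*Proof.* ($\Rightarrow$) Condition (T1) is immediate. Take a randomization with $d^{tr}\ge\varepsilon$, and let $A$ be the set of runs that visit $X_S$ finitely often. Letting $n\to\infty$ gives $\Pr(A\mid[\alpha])\ge\varepsilon$ for every $\alpha$.

The infinite observations of runs in $A$ form an $\omega$-regular, hence Borel, set $W$. Let $Z$ be the event that the observation is infinite and not in $W$. Then $A\cap Z=\emptyset$.

Let $\mathcal F_k$ be generated by the observation truncated to at most $k$ letters. On $Z$ we have $\Pr(A\mid\mathcal F_k)\ge\varepsilon$ for all $k$. By martingale convergence, $\Pr(A\mid\mathcal F_\infty)\ge\varepsilon$ almost surely on $Z$. Since $Z\in\mathcal F_\infty$, it follows that $0=\Pr(A\cap Z)\ge\varepsilon\Pr(Z)$.

Now take any open node $(\hat{\mathcal E}(\alpha),x)$. The event $[\alpha]\cap\{z_{|\alpha|}=x\}$ has positive probability, so it contains a run outside $Z$. Either this run has a finite observation, or it shares its infinite observation with a run in $A$. In both cases it witnesses (T2).

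($\Leftarrow$) By (T1) and König's lemma, each $[\alpha]$ contains a run $\rho_\alpha$ that avoids $X_S$ from position $\tau_{|\alpha|}+K$ on.

There are finitely many open nodes. By (T2), there is therefore a constant $\Delta$ with the following property. Every finite run $s$, with observation $\alpha$, has an extension $\rho_s$ and a partner $\rho'_s$ of one of two kinds:

- $\rho'_s=\rho_s$, and this run has at most $|\alpha|+\Delta$ observable events;
- the two runs have the same infinite observation, and $\rho'_s$ avoids $X_S$ from its position $\tau_{|\alpha|+\Delta}$ on.

To see this, extend $s$ to its next observable event and apply (T2). If no further observable event is possible, any extension is of the first kind.

Let $\nu_\alpha$ be a distribution with full support on the finite runs with observation $\alpha$. Define a probability measure $P_\alpha$ on $[\alpha]$ as follows. With probability $1/2$, take $\rho_\alpha$. Otherwise draw $s$ from $\nu_\alpha$, and take $\rho_s$ or $\rho'_s$ with equal probability. Put
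$$Q=\sum_\alpha\lambda^{|\alpha|}P_\alpha,\qquad\lambda=\frac1{2|E|}.$$
This measure is finite, and its normalization is a randomization.

Fix an observation $\gamma$ of length $k$. Let $\Gamma\subseteq[\gamma]$ consist of the runs that avoid $X_S$ from $\tau_k+K$ on. Split the terms of $Q$ into two groups.

If $|\alpha|<k-\Delta$, then $P_\alpha(\Gamma)\ge\frac12P_\alpha([\gamma])$. Indeed, $\rho_\alpha$ is in $\Gamma$ whenever it is in $[\gamma]$. Runs of the first kind are not in $[\gamma]$. A pair of the second kind that lies in $[\gamma]$ has its partner in $\Gamma$.

Every other $\alpha$ with $P_\alpha([\gamma])>0$ begins with the first $\max(0,k-\Delta)$ letters of $\gamma$. These terms have total weight at most $2\lambda^{k-\Delta}$. Among them, $\alpha=\gamma$ contributes at least $\lambda^k/2$ to $Q(\Gamma)$.

Thus $Q(\Gamma)/Q([\gamma])\ge\min(1/2,\lambda^\Delta/4)$, independently of $\gamma$. ∎

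### C. Verification Algorithms

Theorem 1 gives the following procedure.

> **Algorithm 1.** Start with the set $\Lambda$ of all links. While possible, delete a link that violates (C2), or whose move violates (C1), or one of whose modes violates (C3). Then test (I1), and test (I2) and (I3) in $H(\Lambda)$.

As long as $\Lambda\supseteq\Lambda^*$, no link of $\Lambda^*$ can be deleted, because its witnesses for (C1)–(C3) are still present. The final set is a core, so it equals $\Lambda^*$.

The tests over infinitely many $n$ are finite. In a graph with at most $N$ vertices, let $R_n$ be the set reached from a given set in exactly $n$ steps. Since $R_n$ determines $R_{n+1}$, the sequence is periodic from $2^N$ on, with period at most $2^N$. Consequently, for any target set:

- $R_n$ misses the target for some $n\ge K$ if and only if it does so for some $n\in[K,K+2^{N+1}]$;
- $R_n$ misses the target infinitely often if and only if it does so for some $n\in[2^N,2^{N+1}]$.

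For a given $n$, repeated Boolean matrix squaring computes $R_n$ in time polynomial in $N$ and $\log n$.

For Theorem 2, the escorted pairs can be computed in polynomial time. Draw an edge $(x,y)\to(x',y')$ when $x\Rightarrow_\sigma x'$ and $y\Rightarrow_\sigma y'$ for some $\sigma$, the latter along non-secret states only. A pair is escorted exactly when it can reach a cycle. Condition (T2) is then a reachability question on open nodes.

### D. The Complexity of Uniform Pre-Opacity

Ordinary instant pre-opacity is in PSPACE, since one can guess an estimate and a violating instant. The uniform version behaves differently.

**Theorem 3.** Deciding uniform $K$-step instant pre-opacity is coNEXPTIME-complete, with $K$ given in binary. Hardness holds for every fixed $K$, even for systems that have two observable events and are $0$-step instant pre-opaque.

*Proof of membership.* We recognize the negative instances in nondeterministic exponential time. Guess a sequence of deletions of Algorithm 1, including an instant $n$ for each violation of (C3). There are exponentially many deletions, and each $n$ has exponentially many bits. So the sequence can be checked in exponential time.

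The resulting set $\Lambda$ contains $\Lambda^*$. Now guess and check a failure of (I1), or a failure of (I2) or (I3) in $H(\Lambda)$. The graph $H$ is a subgraph of $H(\Lambda)$ with the same open nodes, and its settled vertices remain settled there. Hence a failure in $H(\Lambda)$ implies a failure in $H$. Conversely, on a negative instance one can guess the deletions that produce $\Lambda^*$. ∎

For hardness, we encode truth assignments by residues modulo primes. This idea is due to Stockmeyer and Meyer [12], and is used on an exponential scale in [13]. Checking a computation by several small automata follows Kozen [14].

*Proof of hardness.* We use the NEXPTIME-complete problem Succinct 3SAT [15]. Its input is a circuit that, given the binary index of a clause of a 3-CNF formula $\varphi$, outputs the literals of that clause. We construct $G$ so that it is uniformly pre-opaque exactly when $\varphi$ is unsatisfiable.

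*Step 1: circuits.* Let an integer $k$ assign true to the $i$th variable exactly when the $i$th prime divides $k$. By the Chinese remainder theorem, every assignment arises from infinitely many $k$. The relevant primes have polynomially many bits.

Consider bit strings $c$ of polynomial length that hold:

- a clause index and three integers at least $2$;
- three counters modulo these integers;
- a configuration of a deterministic polynomial-space machine.

The machine checks that the three integers are the primes of the variables in the clause, and then idles.

In polynomial time we can build circuits Init, Next and Flag on such strings. Init checks that the counters are zero and that the machine is in its initial configuration for this input. Next advances the counters and the machine by one step. Flag checks that the machine has accepted and that the counters falsify the clause.

For $k$ beyond the running time of the machine, some $c$ with $\mathrm{Init}(c)=1$ has $\mathrm{Flag}(\mathrm{Next}^k(c))=1$ exactly when the assignment of $k$ falsifies a clause. Thus $\varphi$ is unsatisfiable if and only if such a $c$ exists for all sufficiently large $k$.

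*Step 2: automata.* Combine the three circuits into one, with $M$ inputs and gates in total. Divide an infinite binary word into blocks of length $M$, each listing a value for every input and gate. Call the word *legal* if every block is a correct evaluation, Init is true in the first block, and the inputs of each later block are the Next outputs of the preceding block. There are finitely many legal words, and each is ultimately periodic.

For $0\le i<M$, let $A_i$ be a partial deterministic automaton that checks the condition on position $i$ in every block, and blocks when it fails. It stores its position modulo $M$ and a bounded number of bits. The automaton $A_0$ also checks Init in the first block and remembers the Flag bit of the preceding block. A word is legal exactly when no automaton ever blocks.

Call a state of $A_i$ *on duty* if its position is $i$. Call a state of $A_0$ *marked* if its remembered Flag bit is $1$. By Step 1, $\varphi$ is unsatisfiable if and only if

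> $(\dagger)$ for all sufficiently large $t$, some legal word puts $A_0$ in a marked state after $t$ letters.

*Step 3: the system.* Let $E_o=\{0,1\}$ and $E_{uo}=\{u,v,r\}$. For each state $y$ of an automaton $A_i$, include two states $y$ and $y'$. Add $y\xrightarrow{u}y'$, and add $y'\xrightarrow{\sigma}\tilde y$ whenever $A_i$ goes from $y$ to $\tilde y$ on $\sigma$. Add eight further states with the following transitions, for both $\sigma\in E_o$:
$$g\xrightarrow{u}g'\xrightarrow{\sigma}g,\qquad g\xrightarrow{v}g''\xrightarrow{\sigma}s_0,$$
$$h\xrightarrow{u}h'\xrightarrow{\sigma}h,\qquad h\xrightarrow{v}h''\xrightarrow{\sigma}s_1,\qquad s_0\xrightarrow{u}s_1\xrightarrow{u}s_0.$$
Call the states $y,g,h',h'',s_0$ *even*, and all others *odd*. Add an $r$-transition from every even state to $s_1$ and from every odd state to $s_0$. Then $G$ is live, $D=X$, and every transition changes parity.

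The initial states are those of the automata $A_i$, together with $g,h',h'',s_0$. All of them are even. The non-secret states are the on-duty states $y$, the states $y'$ with $y$ marked, and $g'',h',s_0$.

Let $Y(\alpha)$ be the set of states reached on $\alpha$ by the automata that have not blocked. For $\alpha\ne\epsilon$,
$$\hat{\mathcal E}(\alpha)=Y(\alpha)\cup\{g,h,s_0,s_1\}.$$
At these estimates, the states $s_0,s_1$ satisfy the requirements of (I1), with $K=0$, and of (I3). At $X_0$, the state $s_0$ covers even instants and paths to $g''$ cover odd instants. So $G$ is $0$-step instant pre-opaque. Condition (I2) holds because $D=X$. Condition (I3) holds at $X_0$ for even $n$, again through $s_0$.

It remains to examine (I3) at $X_0$ for $n=2t+1$. The end vertex must have an odd non-secret state. No link leaves $s_0$ or $s_1$, so no link of $\Lambda^*$ passes through $g''$. The only unobservable cycles consist of $s_0$ and $s_1$. Therefore the end vertex must be $(\ell,y')$ with $\ell\in\Lambda^*$ and $y$ marked. We show that such paths exist for all large $t$ exactly when $(\dagger)$ holds.

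Suppose such a path exists. Extend it through infinitely many links of $\Lambda^*$, and let $w$ be its observation. It puts $A_0$ in the marked state $y$ after $t$ letters. By the construction of $H$ and (C1), for all large $j$ its $j$th mode $q$ is a core mode contained in $\hat{\mathcal E}(w_1\cdots w_j)$. The nodes of $q$ lie on cycles, so
$$q\subseteq Y(w_1\cdots w_j)\cup\{g,h\}.$$
After $2b$ steps in $S(\Lambda^*)$ from $q$, the state is $g$, $h$, or an automaton state with position $j+b$ modulo $M$. It can be non-secret only if it belongs to the automaton $A_i$ with $i\equiv j+b$. Applying (C3) for all large $b$ shows that $q$ contains a state of every $A_i$. Hence no automaton ever blocks, and $w$ is legal.

Conversely, let $w$ be legal, and put $q_j=Y(w_1\cdots w_j)\cup\{h\}$. The sequence $(q_j,w_{j+1})$ is periodic from some $j_0\ge1$ on. For $j\ge j_0$, take the links with move $(q_j,w_{j+1},q_{j+1})$ that advance each automaton and that send $h$ to $h$.

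These links satisfy (C1). They satisfy (C2) by periodicity, since $q_j$ holds exactly one state of each automaton. They satisfy (C3) because on-duty states cover the even instants and $h'$ covers the odd ones. So they belong to $\Lambda^*$.

Whenever $A_0$ is marked after $t\ge j_0$ letters of $w$, these links give the required path of length $2t+1$. Since there are finitely many legal words, one $j_0$ serves them all. Thus (I3) is equivalent to $(\dagger)$, and Theorem 1 completes the reduction. ∎

**Theorem 4.** Deciding uniform $K$-step trajectory pre-opacity is PSPACE-complete, with $K$ given in binary. Hardness holds for every fixed $K$.

*Proof.* Condition (T1) says that every estimate contains a state from which $K$ steps lead to the start of an infinite non-secret path [1, Theorem 3]. These states, and the escorted pairs, can be computed in polynomial time. Open nodes have polynomial-size descriptions, so both conditions can be checked in polynomial space by Savitch's theorem.

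For hardness we use the reduction of [1, Theorem 4]. Inclusion $\mathcal L(N_1)\subseteq\mathcal L(N_2)$ is PSPACE-hard for live nondeterministic automata with all states accepting. Place the two automata side by side, and simulate nondeterminism by unobservable events without creating unobservable cycles. Make all states of the first part secret and all states of the second part non-secret.

If inclusion fails, then (T1) fails for every $K$. If it holds, then (T1) holds. Moreover, by König's lemma, every run shares its infinite observation with a run of the second part, which gives (T2). ∎

## V. Uniform Pre-Opacity When the State Is Known

### A. Illustrative Example

For $K\ge2$, let $G^{(K)}$ have states $1,\dots,K$ and initial state $1$. Event $a$ leads from every state to $1$, and event $b$ leads from $i$ to $i+1$ when $i<K$. Both events are observable, and only state $K$ is non-secret.

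From any state, exactly one string of length $K$ ends in a non-secret state, namely $ab^{K-1}$. To create doubt about a new instant, the system must restart with $a$. To honor the doubt it created earlier, it must continue with $b$. This conflict turns out to be the worst possible one.

### B. The Optimal Level of Doubt

Consider the following condition.

> **(R)** From every reachable state, some string of length exactly $K$ leads to a non-secret state.

If all events are observable and $|X_0|=1$, then (R) is equivalent to $K$-step instant pre-opacity [1, Proposition 4]. Put
$$c_K=\frac1K\Big(1-\frac1K\Big)^{K-1}=\frac{(K-1)^{K-1}}{K^K}.$$
This number also appears as a threshold in the Lovász local lemma [16], but the proof below does not use that result.

**Theorem 5.** Let $K\ge2$.

(a) If $G$ satisfies (R), then for every choice of $E_o$ and every $c<c_K$ there is a finite-state randomization with $d^{ins}(\alpha,n)\ge c$ for all $\alpha$ and all $n\ge K$.

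(b) The system $G^{(K)}$ satisfies (R), and every randomization of it has $\inf_\alpha d^{ins}(\alpha,K)\le c_K$.

*Proof.* (a) For each reachable state $x$, fix a string $t_x$ as in (R). Fix a small $\zeta>0$. The system chooses its initial state uniformly and stores a *plan*, initially empty. At a state $x$ it acts as follows.

With probability $\zeta$, it executes a uniformly chosen enabled event and discards the plan. Otherwise, it replaces the plan by $t_x$ with probability $1/K$, or with certainty if the plan is empty. It then executes and removes the first event of the plan.

This is a finite-state randomization. Whatever the history and the stored plan, the system adopts $t_x$ now and follows it to its end with probability at least
$$(1-\zeta)^K\,\frac1K\Big(1-\frac1K\Big)^{K-1}.$$
Apply this bound at the stopping time $\tau_{|\alpha|}+n-K$, by which the event $[\alpha]$ is determined. It gives $d^{ins}(\alpha,n)\ge(1-\zeta)^Kc_K$. Now choose $\zeta$ small enough.

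(b) Let $p$ be the infimum, over all finite runs, of the conditional probability that the next event is $a$. After every finite run, $b$ has conditional probability at most $1-p$.

For $\zeta>0$, choose a finite run, with observation $\alpha$, after which $a$ has probability at most $p+\zeta$. The only non-secret continuation of length $K$ is $ab^{K-1}$, so
$$d^{ins}(\alpha,K)\le(p+\zeta)(1-p)^{K-1}.$$
Letting $\zeta\to0$ gives $\inf_\alpha d^{ins}(\alpha,K)\le p(1-p)^{K-1}$. The right side is largest at $p=1/K$, where it equals $c_K$. ∎

**Remark 3.** The assumption of a known state matters. The system $G_1$ has only observable events, but it has two initial states and is not uniformly pre-opaque. Also, $G^{(K)}$ is not trajectory pre-opaque, since every run returns to state $1$ forever. Together these examples show that uniform instant pre-opacity and ordinary trajectory pre-opacity are incomparable.

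## VI. Conclusion

We determined when a system can turn pre-opacity into a fixed positive level of doubt by randomizing its choices without excluding any finite behavior. For instant prediction, the problem is coNEXPTIME-complete and finite memory suffices. For trajectory prediction, it is PSPACE-complete. When the state is known and $K\ge2$, instant pre-opacity alone is enough, and the sharp universal level is $(K-1)^{K-1}/K^K$.

Two questions remain outside these results. We do not compute the best level of doubt for an individual system. We also assume that the system controls all its transition probabilities, and our construction uses this freedom. It would be interesting to know which restrictions on it preserve decidability.
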